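# Tight black-box bounds for finding critical spatial clusters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A spatial cluster is critical if a loss of vaccination there would cause many additional infections. Cadena, Marathe and Vullikanti approximate the most critical cluster of $k$ block groups within a factor $O(k^{1/3})$, by calling an optimizer that ignores connectivity and then connecting its answers. We prove that the exponent $1/3$ is optimal for algorithms that access the objective only through such calls, under matroid and knapsack constraints. On the $k\times k$ grid, the best ratio attainable with polynomially many adaptive calls is $\Theta((k/\log k)^{1/3})$. This holds for monotone submodular objectives when the calls have an arbitrarily small fixed relative error, and for monotone subadditive objectives when they are exact. More generally, we determine the ratio up to a constant factor on every $N$-block map with regular growth of dimension $d\ge2$, for every cluster size and every budget of at least $N^2$ calls. The lower bounds are unconditional query bounds, and the hard objectives are criticality functions of polynomial-size contact networks.

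## KEYWORDS

Criticality, connectivity constraints, query complexity, demand oracles

## 1 INTRODUCTION

A health agency that can run a vaccination campaign in only one small contiguous area needs to know where falling coverage would do the most harm. Cadena, Marathe and Vullikanti [4] formulate this as maximizing a set function, the *criticality*, over connected sets of $k$ census block groups. Their algorithm ApproxMaxCrit greedily selects about $k^{2/3}$ block groups from a ball of radius about $k^{2/3}$ and joins them by a Steiner tree. For submodular objectives on grid-like maps, this improves the $O(\sqrt k)$ ratio of Kuo et al. [12] to $O(k^{1/3})$.

The analysis asks little of the epidemic model. It needs subadditivity, rough estimates of the objective, and a rough optimizer for the problem without connectivity. Later algorithms reach ratio $O(\log k)$ [3], but assume exact values of an exactly submodular function, which an epidemic model rarely supplies. We ask how far the exponent $1/3$ can be lowered under the weaker assumptions, and show that it cannot be lowered at all. We make four contributions.

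**1. A lower bound on every regular map.** We allow an algorithm to optimize the objective adaptively under any constraints of bounded correlation gap. These include all matroids and knapsacks. On every two-dimensional map with $N$ block groups (defined in Section 2), an algorithm making $q\ge N^2$ such queries has ratio
$$\Omega\Big(\min\big\{(k/\log q)^{1/3},\ (N/k)^{1/2}\big\}\Big).$$
This holds for coverage functions if answers may err by 1%. With exact answers, it holds for subadditive functions within 1% of a coverage function. Theorem 1 also covers higher dimensions and algorithms that may exceed the size limit.

**2. A matching algorithm.** Replacing the balls of [4] by chains of balls attains the bound up to a constant factor for all monotone subadditive objectives (Theorem 2).

**3. Hard instances from epidemics.** The hard functions are exactly the MaxCrit objectives of polynomial-size contact networks, with a single source and a suitable vaccination vector (Lemma 3.1).

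**4. Further limits of the method.** Optimizing over a fixed list of matroids and then connecting the answer loses the same factor even for additive objectives (Corollary 3). On comb-shaped maps, the optimal black-box exponent rises to $1/2$ (Theorem 3).

**Table 1: Approximation ratios with polynomially many queries**

| Map | Objective and access | Earlier upper bound | This paper |
|---|---|---|---|
| $k\times k$ grid | Submodular, optimizer with fixed error | $O(k^{1/3})$ [4] | $\Theta((k/\log k)^{1/3})$ |
| $k\times k$ grid | Subadditive, exact optimizer | $O(k^{1/3})$, method of [4] | $\Theta((k/\log k)^{1/3})$ |
| Comb | Either of the above | $O(\sqrt k)$, method of [12] | $\Omega((k/\log k)^{1/2})$ |
| Any | Submodular, exact values | $O(\log k)$ [3] | Not affected |

The query lower bounds do not apply to algorithms that read the contact network itself.

## 2 PRELIMINARIES

A *map* is a connected graph $H$ on a set $\mathcal R$ of $N\ge2$ block groups, or *blocks*. A *cluster* is a nonempty connected set of blocks. Let $B(v,r)$ be the set of blocks within graph distance $r$ of $v$. The map has *dimension $d$*, with constant $\Lambda\ge1$, if
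$$\min\{N,\ r^d/\Lambda\}\le |B(v,r)|\le\Lambda r^d\qquad\text{for all } v \text{ and all real } r\ge1. \tag{1}$$
Every square grid has dimension 2 with $\Lambda=5$. A ball of radius $r\ge 1$ that is not the whole map has at least $r^d/\Lambda$ blocks.

All objectives $f:2^{\mathcal R}\to\mathbb R_{\ge0}$ are monotone, with $f(\emptyset)=0$. We call $f$ *subadditive* if $f(S\cup T)\le f(S)+f(T)$, and *submodular* if $f(S\cup T)+f(S\cap T)\le f(S)+f(T)$. A *coverage function* is a positive multiple of $|\bigcup_{v\in S}U_v|$ for some finite sets $U_v$. Coverage functions are submodular, and a maximum of coverage functions is subadditive. For a vector $w$, we write $w(S)=\sum_{v\in S}w_v$. Logarithms have base 2.

Let $\mathcal I$ be a nonempty family of subsets of $\mathcal R$ that is closed under taking subsets. For a random member $S$ of $\mathcal I$, let $X$ contain each block $v$ independently with probability $\Pr[v\in S]$. We call $\mathcal I$ *$\kappa$-roundable* if, for every distribution of $S$ and all weights $w\ge0$,
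$$\mathbb E\big[\max\{w(T):T\subseteq X,\ T\in\mathcal I\}\big]\ \ge\ \mathbb E[w(S)]/\kappa. \tag{2}$$
This says that the correlation gap [1] of $\mathcal I$ is at most $\kappa$. Every matroid is $e/(e-1)$-roundable, and an intersection of a bounded number of matroid and knapsack constraints is $O(1)$-roundable [7]. In particular,
$$\mathcal I(A,b)=\{T\subseteq A:|T|\le b\}$$
is 2-roundable. We fix an integer $\kappa\ge2$. Hidden constants may depend on $d$, $\Lambda$ and $\kappa$.

### 2.1 Criticality and Problem Formulations

We use the deterministic case of the disease model in [4]. Each person lives in a block and is either vaccinated or not. Vaccinated people are never infected, even when chosen as the source. An unvaccinated source infects its whole component in the contact network induced by the unvaccinated people.

For $S\subseteq\mathcal R$ and a person $u$, let $\mathrm{crit}(S,u)$ be the increase in infections from source $u$ when all residents of $S$ become unvaccinated. Then $\mathrm{ECrit}(S)=\mathrm{crit}(S,u_0)$ for a fixed source $u_0$. The objective $\mathrm{MaxCrit}(S)$ is the maximum of $\mathrm{crit}(S,u)$ over residents $u$ of $S$, with $\mathrm{MaxCrit}(\emptyset)=0$.

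An algorithm receives $H$ and integers $1\le k\le K\le N$, and must return a cluster $C$ with $|C|\le K$. The original problem has $K=k$. Let $\mathrm{OPT}$ be the largest value of $f$ on a cluster of size at most $k$. The algorithm has *ratio* $\alpha\ge1$ if $\mathbb E[f(C)]\ge \mathrm{OPT}/\alpha$ for every permitted objective and oracle. Its computation is unrestricted, but it learns about $f$ only through queries.

**Problem 1 (approximate access).** *The objective $f$ is submodular. A query is a $\kappa$-roundable family $\mathcal I$. An $\varepsilon$-accurate oracle returns a set $T\in\mathcal I$ and a number $z$ such that*
$$(1-\varepsilon)z\le f(T)\le\max_{S\in\mathcal I}f(S)\le z.$$

**Problem 2 (exact access).** *The objective $f$ is subadditive. A query is a $\kappa$-roundable family $\mathcal I$ together with prices $p\in\mathbb R_{\ge0}^{\mathcal R}$. The oracle returns every maximizer of $f(T)-p(T)$ over $\mathcal I$, with its value.*

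The query $\mathcal I=2^A$, without prices, evaluates $f(A)$. The query $\mathcal I(A,b)$ is the task that ApproxMaxCrit gives to its greedy subroutine. In Problem 2, taking $\mathcal I=2^{\mathcal R}$ gives the usual demand query [2].

For a budget of $q$ queries, our bounds are stated in terms of
$$\rho=\min\left\{\Big(\frac{K}{\log q}\Big)^{\frac{d-1}{2d-1}},\ \Big(\frac Nk\Big)^{\frac1d}\right\}. \tag{3}$$

## 3 KEY PROPERTIES OF CRITICALITY AND QUERIES

### 3.1 Which functions are criticalities?

Lemma 3.1 of [4] states that criticality is submodular. On arbitrary contact networks, even subadditivity has to be assumed.

**Observation 1.** *MaxCrit need not be subadditive.*

Give blocks $a$ and $b$ each $M\ge2$ vaccinated residents, and let the contact network be the complete bipartite graph between the two groups. Each block alone has MaxCrit equal to 1, while the pair has MaxCrit equal to $2M$.

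Our lower bounds do not exploit this failure. They use the following well-behaved instances. Call $F(S)=|\bigcup_{v\in S}U_v|$ *proper* if each $U_v$ has an element $a_v$ that lies in no other $U_{v'}$.

**Lemma 3.1.** *Let $F$ and $F'$ be proper coverage functions. Each of $F$ and $\max\{F,F'\}$ is the MaxCrit objective of a contact network, and $F$ is also an ECrit objective. The networks have $O(F(\mathcal R)+F'(\mathcal R))$ people.*

*Proof.* Make each element of $\bigcup_vU_v$ a person. Person $a_v$ lives in $v$ and is vaccinated. The others are unvaccinated and live anywhere. Join the people $a_v$ in a clique, and join each $a_v$ to the rest of $U_v$.

When a nonempty set $S$ loses vaccination, the unvaccinated people form the component $\bigcup_{v\in S}U_v$ and some isolated vertices. So no source infects more than $F(S)$ people. A source $a_v$ with $v\in S$ infects exactly $F(S)$ people, and infected nobody before. Hence $\mathrm{MaxCrit}=F$.

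The disjoint union of the networks for $F$ and $F'$, placed on the same map, gives $\max\{F,F'\}$. For ECrit, add an unvaccinated source adjacent to every $a_v$. Its outbreak grows from 1 to $F(S)+1$. □

Adding isolated vaccinated people changes none of these objectives. We may therefore give all blocks equal populations and make the overall vaccination rate at least 97%.

### 3.2 Joining and cutting clusters

The next two facts are standard. The first is a graph version of Few's bound on the length of a network through given points [8].

**Lemma 3.2.** *Let $H$ have dimension $d$, let $A$ be a cluster, and let $\sigma\ge1$. Let $A^+$ be the set of blocks within distance $\sigma$ of $A$. Every nonempty $T\subseteq A$ lies in a cluster of size at most*
$$7\sigma|T|+5\Lambda|A^+|/\sigma^{d-1}.$$

*Proof.* Choose a maximal $Y\subseteq A$ with pairwise distances greater than $2\sigma$. The balls $B(y,\sigma)$ for $y\in Y$ are disjoint subsets of $A^+$. By (1), $|Y|\le1+\Lambda|A^+|/\sigma^d$.

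Every block of $A$ is within $2\sigma$ of $Y$. Since $A$ is connected, linking points of $Y$ at distance at most $4\sigma+1$ gives a connected graph. Replace the edges of one of its spanning trees by shortest paths, using at most $5\sigma|Y|$ blocks. Attaching $T$ to $Y$ adds at most $2\sigma|T|$ blocks. □

**Lemma 3.3.** *For every integer $b\ge1$, a cluster of size $a$ is covered by at most $\lceil2a/b\rceil$ walks, each with at most $b$ vertices, counted with repetition.*

*Proof.* A walk around a spanning tree has $2a-1$ vertices. Cut it into consecutive pieces. □

### 3.3 Hiding a set from the optimizer

Let $Q_1,\dots,Q_n$ be disjoint sets of $s$ blocks each, called *towns*. Label the blocks of each town $1,\dots,s$. Let $\mathrm{towns}(S)$ be the number of towns that $S$ meets, and let $\mathrm{labels}(S)$ be the number of distinct labels in $S$. For an integer $t\ge1$, define the *public* function
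$$g(S)=4\kappa\cdot\mathrm{towns}(S)+4t\cdot\mathrm{labels}(S)+|S|/N.$$
The last term is needed only to apply Lemma 3.1.

Form $J\subseteq\{1,\dots,n\}$ by including each index independently with probability $\pi=1/(6\kappa s)$. Define the *hidden* set and function
$$P_J=\bigcup_{i\in J}Q_i,\qquad h_J(S)=|S\cap P_J|.$$
A query $(\mathcal I,p)$ *reveals* $J$ if
$$\max_{S\in\mathcal I}\big(h_J(S)-p(S)\big)>\max_{S\in\mathcal I}\big(g(S)-p(S)\big).$$

One query searches exponentially many sets, and these may include $P_J$ itself. The next lemma shows that it is still unlikely to reveal $J$. The label term of $g$ handles queries concentrated on a few towns. The town term handles queries spread over many towns, because a roundable family must then contain good scattered sets as well.

**Lemma 3.4.** *For every fixed $\kappa$-roundable $\mathcal I$ and all fixed prices $p\ge0$, the query $(\mathcal I,p)$ reveals $J$ with probability at most $2^{-t}$.*

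*Proof.* Let $U=\max_{S\in\mathcal I}(g(S)-p(S))\ge0$. Let $D$ be the set of blocks that lie in towns and have price below 1. Put $w_v=1-p_v$ on $D$, and $w_v=0$ elsewhere.

Suppose $T\in\mathcal I$, $T\subseteq D$ and $g(T)\ge a|T|$ for some $a\ge1$. Then $U\ge a|T|-p(T)\ge a\,w(T)$. Consequently, for every $T\in\mathcal I$ with $T\subseteq D$,
$$w(T)\le U/(4t)\quad\text{if } T \text{ lies in a single town}, \tag{4}$$
$$w(T)\le U/(4\kappa)\quad\text{if } T \text{ has at most one block in each town}. \tag{5}$$

Let $\mathcal E$ be the event that the query reveals $J$, and suppose $\Pr[\mathcal E]>2^{-t}$. For each $J\in\mathcal E$, take a maximizer of $h_J-p$ over $\mathcal I$ and delete its blocks outside $P_J\cap D$. This does not decrease $h_J-p$. We obtain a set $S_J\in\mathcal I$ with
$$S_J\subseteq P_J\cap D,\qquad w(S_J)>U. \tag{6}$$

*Heavy towns.* Call town $i$ *heavy* if $\Pr[i\in J\mid\mathcal E]>3\pi$, and *light* otherwise. Let $\nu$ be the number of heavy towns, let $Z$ be the number of them selected by $J$, and let $\mu=\mathbb E[Z\mid\mathcal E]$. Then $\mu\ge3\pi\nu$. Jensen's inequality and $1+\pi\le2^{3\pi/2}$ give
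$$2^\mu\le\mathbb E[2^Z\mid\mathcal E]\le2^t\,\mathbb E[2^Z]=2^t(1+\pi)^\nu\le2^{t+\mu/2}.$$
Thus $\mu\le2t$. By (4), the part of $S_J$ in heavy towns has weight at most $ZU/(4t)$. Its expected weight given $\mathcal E$ is therefore at most $U/2$.

*Light towns.* Let $S'_J\in\mathcal I$ be the part of $S_J$ in light towns, and put $x_v=\Pr[v\in S'_J\mid\mathcal E]$. Then $x_v\le3\pi=1/(2\kappa s)$ for all $v$, and $x_v=0$ outside $D$. By (6) and the bound for heavy towns,
$$W:=\sum_vw_vx_v>U/2.$$

Let $X$ contain each $v$ independently with probability $x_v$. Let $T$ be a maximum-weight subset of $X$ that belongs to $\mathcal I$. Applying (2) to the conditional distribution of $S'_J$ gives $\mathbb E[w(T)]\ge W/\kappa$.

Let $X'$ consist of the blocks of $X$ that share a town with another block of $X$. By independence, $\Pr[v\in X']\le x_v\cdot s/(2\kappa s)$. So $\mathbb E[w(X')]\le W/(2\kappa)$, and
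$$\mathbb E[w(T\setminus X')]\ge W/(2\kappa)>U/(4\kappa).$$
But $T\setminus X'$ belongs to $\mathcal I$, lies in $D$, and has at most one block in each town. This contradicts (5). □

### 3.4 From hiding to a lower bound

Let $1/\varepsilon\ge2$ be an integer, and define
$$F_J=(1-\varepsilon)g+\varepsilon h_J,\qquad f_J=\max\{g,F_J\}.$$
The functions $\mathrm{towns}$, $\mathrm{labels}$, $h_J$ and $|S|$ each count covered elements. Both $(N/\varepsilon)g$ and $(N/\varepsilon)F_J$ are nonnegative integer combinations of them, with a positive coefficient on $|S|$. Hence both are proper coverage functions. Lemma 3.1 therefore realizes $F_J$ and $f_J$ up to the known scale $N/\varepsilon$, which affects neither problem. We also have
$$(1-\varepsilon)f_J\le F_J\le f_J\le\max\{g,h_J\}. \tag{7}$$

**Lemma 3.5.** *Let $q\ge N^2$ and $t=\lceil2\log q\rceil$. Suppose $m:=\pi n\ge8$ and:*

*(a) every cluster of size at most $K$ meets at most $L$ towns;*

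*(b) every collection of at most $2m$ towns lies in a cluster of size at most $k$.*

*Then every randomized algorithm making at most $q$ queries has ratio at least*
$$\frac{\varepsilon n}{96\kappa^2(L+ts)},$$
*both on the functions $F_J$ in Problem 1 and on the functions $f_J$ in Problem 2.*

*Proof.* We first give each query a *default answer* that does not depend on $J$ and is correct unless the query reveals $J$. Let $U$ be the maximum of $g-p$ over $\mathcal I$, where $p=0$ in Problem 1.

In Problem 1, the default answer is $(T,U)$ for a fixed maximizer $T$ of $g$. If the query does not reveal $J$, then $F_J\le U$ on $\mathcal I$ and $F_J(T)\ge(1-\varepsilon)U$, so the answer is valid. We use the oracle that gives this answer to nonrevealing queries and an exact answer to the others.

In Problem 2, the default answer is the exact answer for $g$. If the query does not reveal $J$, then for every $S\in\mathcal I$,
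$$F_J(S)-p(S)=(1-\varepsilon)\big(g(S)-p(S)\big)+\varepsilon\big(h_J(S)-p(S)\big)\le U.$$
The inequality is strict unless $S$ maximizes $g-p$. So $f_J-p$ and $g-p$ have the same maximizers and the same maximum, and the default answer is correct.

Fix the algorithm's random choices and run it with default answers. This is its actual run for $J=\emptyset$. It makes at most $q$ queries and returns a cluster $C$, all independent of $J$. Add the query $(2^C,0)$ to this list. By Lemma 3.4, some query on the list reveals $J$ with probability at most $(q+1)2^{-t}\le1/N$.

By (a), every cluster of size at most $K$ has $g$-value at most
$$G=4\kappa L+4ts+1.$$
If no listed query reveals $J$, then by induction on the queries, the actual run agrees with the default run. Also $h_J(C)\le g(C)$, so by (7) the output has value at most $G$. In any case, its value is at most $G+N$. Averaged over $J$ and the algorithm's random choices, the output value is thus at most
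$$G+1\le4\kappa(L+ts).$$

Call $J$ *typical* if $m/2\le|J|\le2m$. By Chebyshev's inequality, this has probability at least $1-4/m\ge1/2$. Hence for some typical $J$, the expected output value is at most $8\kappa(L+ts)$. For that $J$, condition (b) gives
$$\mathrm{OPT}\ge\varepsilon|P_J|\ge\varepsilon ms/2=\varepsilon n/(12\kappa).$$
Dividing the two bounds proves the lemma. □

## 4 MATCHING BOUNDS

### 4.1 The hard instance

It remains to place the towns. Consider the plane with $K=k$, and ignore constants and logarithms.

1. **Many small towns.** Pack $k$ towns of $k^{2/3}$ blocks each into a region of area $k^{5/3}$, leaving gaps of width $k^{1/3}$.
2. **The public function is small on clusters.** A cluster of size $k$ meets at most $k^{2/3}$ towns, and there are only $k^{2/3}$ labels.
3. **The hidden set is cheap to connect.** About $k^{1/3}$ towns are hidden. They contain $k$ blocks, and another $k$ blocks suffice to join them.

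The gap between $k$ and $k^{2/3}$ gives the exponent $1/3$. The construction uses only the growth condition (1).

**Theorem 1.** *Fix $d\ge2$, $\Lambda$ and $\kappa$. There is a constant $c>0$ with the following property. Let $H$ be any map of dimension $d$ with constant $\Lambda$. Let $1\le k\le K\le N$ and $q\ge N^2$, and let $1/\varepsilon\ge2$ be an integer. Every randomized algorithm for Problem 1 or Problem 2 that makes at most $q$ queries on $H$ has ratio at least*
$$c\,\varepsilon\,\rho k/K.$$
*In Problem 1, this holds even for coverage functions. In Problem 2, it holds even when $f$ is a maximum of two coverage functions and $(1-\varepsilon)f\le F\le f$ for a coverage function $F$. In both cases, the objective can be taken to be MaxCrit on a contact network with $\mathrm{poly}(N,1/\varepsilon)$ people.*

*Proof.* We choose a small constant $\delta>0$, then a large constant $C_0$, and finally $c\le1/C_0$. Since ratios are at least 1, we may assume $\rho k/K\ge C_0$. In particular, $\rho\ge1$. Set
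$$t=\lceil2\log q\rceil,\qquad s=\lfloor\rho^{d/(d-1)}\rfloor,\qquad n=\lfloor\delta k\rfloor,\qquad r=\Lambda^{1/d}\rho.$$
From (3) we have $s\rho\le\rho^{(2d-1)/(d-1)}\le K/\log q$ and $k\rho^d\le N$. It follows that
$$ts\le3K/\rho,\qquad k/s\ge\rho k/K\ge C_0. \tag{8}$$
For large enough $C_0$, this gives $n\ge\delta k/2$ and $m=n/(6\kappa s)\ge8$.

*Placing the towns.* Let $A$ be any ball of radius $r_0=4r(\Lambda^2n)^{1/d}$. If $\delta\le4^{-d}\Lambda^{-2}$, then
$$r_0^d/\Lambda=n\Lambda(4r)^d=4^d\Lambda^2n\rho^d\le N.$$
So (1) gives $|A|\ge n\Lambda(4r)^d$. Take a maximal subset of $A$ with pairwise distances greater than $4r$. The balls of radius $4r$ around its points cover $A$, so it has at least $n$ points. Call $n$ of them $y_1,\dots,y_n$.

Each ball $B(y_i,r)$ has at least $\min\{N,\rho^d\}=\rho^d$ blocks, and $\rho^d\ge s$ because $d\ge2$. Let $Q_i$ consist of the first $s$ blocks reached by breadth-first search from $y_i$. Each town is connected and lies in $B(y_i,r)$. Distinct towns are more than $2r$ apart.

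*Condition (a).* Suppose a cluster of size at most $K$ meets $j\ge2$ towns. Pick one of its blocks in each of these towns. The balls of radius $r$ around the chosen blocks are disjoint. The cluster is connected and leaves each such ball, so it has at least $\lfloor r\rfloor+1\ge\rho$ blocks in each. Therefore $j\le K/\rho$. Since $K/\rho\ge1$, condition (a) holds with $L=K/\rho$.

*Condition (b).* Take a nonempty collection of at most $2m$ towns. Apply Lemma 3.2 to their centers, with the cluster $A$ and $\sigma=s$, and then add the towns themselves. The resulting cluster has size at most
$$16ms+5\Lambda^2(r_0+s)^d/s^{d-1}=O\big(ms+r_0^d/s^{d-1}+s\big).$$
We have $s\le ms\le n$, $r_0^d=O(n\rho^d)$ and $s^{d-1}\ge\rho^d/2^{d-1}$. The size is therefore $O(n)$, with a constant depending only on $d$ and $\Lambda$. For small enough $\delta$, it is at most $k$.

By (8), $L+ts\le4K/\rho$. Lemma 3.5 now gives ratio at least
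$$\frac{\delta}{768\kappa^2}\cdot\frac{\varepsilon\rho k}{K}.$$
The stated properties of the objectives follow from (7) and Lemma 3.1. The population is polynomial because $g(\mathcal R)$ and $h_J(\mathcal R)$ are both $O(N)$. □

### 4.2 Algorithm CorridorCrit

ApproxMaxCrit guesses one ball that contains a valuable part of the optimum. With $q$ queries, one can instead guess a chain of about $\log q$ neighboring balls, because each further ball has only a constant number of possible positions. We call the union of such a chain a *corridor*.

**Algorithm 1** CorridorCrit$(H,k,K,q)$

1. Call Extract$(\mathcal R,k,(N/k)^{1/d})$.
2. Set $\Delta=6^d\Lambda^2$ and $j=\min\{K,\,1+\lfloor\log q/(2\log\Delta)\rfloor\}$.
3. Set $r=\lceil(K/j)^{d/(2d-1)}\rceil$ and $\sigma=r^{1-1/d}$.
4. Choose a maximal $Y\subseteq\mathcal R$ with pairwise distances greater than $2r$.
5. For each sequence $y_1,\dots,y_j$ in $Y$ with consecutive distances at most $5r$, repetitions allowed, call Extract$(\bigcup_iB(y_i,3r),\,jr,\,\sigma)$.
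6. Query $2^C$ for every candidate $C$, and return a candidate with the largest estimate $z$.

**Algorithm 2** Extract$(A,b,\sigma)$

1. Query $\mathcal I(A,b)$ to obtain $T$. If $T$ is empty, replace it by any one block of $A$.
2. Join $T$ into a cluster by Lemma 3.2.
3. Cover that cluster by clusters of size at most $K$ using Lemma 3.3, and record them as candidates.

**Theorem 2.** *Let $H$ have dimension $d\ge2$, let $f$ be monotone and subadditive, and let $q\ge N^2$. Given a $\tfrac12$-accurate oracle, CorridorCrit makes $O(q)$ queries, all of the form $\mathcal I(A,b)$, and has ratio $O(1+\rho k/K)$. It is deterministic and runs in time $q\cdot\mathrm{poly}(N)$.*

*Proof.* Suppose a call to Extract records $a$ candidates. By subadditivity, one of them has value at least $\max_{S\in\mathcal I(A,b)}f(S)/(2a)$. Step 6 loses at most another factor of 2.

*The call in Step 1.* Put $\sigma_0=(N/k)^{1/d}$. Lemma 3.2 gives a cluster of size at most $(7+5\Lambda)\sigma_0k$. The optimum belongs to $\mathcal I(\mathcal R,k)$, so this call gives ratio $O(1+\sigma_0k/K)$. It records at most $2N$ candidates.

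*The calls in Step 5.* The balls of radius $r$ around the points of $Y$ are disjoint. By (1), at most $\Delta$ points of $Y$ lie within $5r$ of a given point. So there are at most $N\Delta^{j-1}\le N\sqrt q\le q$ sequences.

Each corridor $A$ is connected, since consecutive balls intersect. As $\sigma\le r$, we have $|A^+|\le j\Lambda(4r)^d$. Our parameters satisfy
$$r^d/\sigma^{d-1}=r\sigma,\qquad K\le jr\sigma\le4K.$$
Lemma 3.2 therefore gives a cluster of size $O(jr\sigma)=O(K)$, and each call records $O(1)$ candidates. This proves the bounds on queries and time.

By Lemma 3.3 and subadditivity, some walk with at most $jr$ vertices has value at least $\mathrm{OPT}/\lceil2k/(jr)\rceil$. Cut it into at most $j$ consecutive stretches of at most $r$ vertices. Choose $y_i\in Y$ within $2r$ of the first vertex of stretch $i$, repeating the last choice if there are fewer than $j$ stretches. Consecutive choices are within $5r$ of each other, and their corridor $A$ contains the walk. The walk's vertex set thus belongs to $\mathcal I(A,jr)$, and Step 5 gives ratio
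$$O\big(1+k/(jr)\big)=O(1+\sigma k/K).$$

If $j=K$, then $\sigma=1$. Otherwise $j=\Omega(\log q)$, and $\sigma=O((K/\log q)^{(d-1)/(2d-1)})$. The better of the guarantees from Steps 1 and 5 is $O(1+\rho k/K)$. □

## 5 CONSEQUENCES FOR PLANAR MAPS

We now answer three questions about the plane.

1. What ratio does a given query budget buy? (Section 5.1)
2. Can a better fixed family of constraints replace the balls of [4]? (Section 5.2)
3. Is a square bounding box enough for the exponent $1/3$? (Section 5.3)

Unless stated otherwise, $K=k$, the error $\varepsilon\in(0,1/2]$ is fixed, and constants may depend on it. Any such $\varepsilon$ can be rounded down to the reciprocal of an integer.

### 5.1 Optimization power

Taking $d=2$ in Theorems 1 and 2 gives the following two statements.

**Corollary 1.** *On every two-dimensional map, the best ratio for Problem 1 or Problem 2 with polynomially many queries is*
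$$\Theta\Big(1+\min\big\{(k/\log N)^{1/3},\ (N/k)^{1/2}\big\}\Big).$$
*Its maximum over $k$ is $\Theta((N/\log N)^{1/5})$.*

**Corollary 2.** *Consider either problem on the $k\times k$ grid. For fixed $0<\eta<1/3$, the number of queries needed for ratio $k^{1/3-\eta}$ is $2^{\Theta(k^{3\eta})}$. With polynomially many queries, the output size needed for a constant ratio is $K=\Theta(k^{3/2}/\sqrt{\log k})$.*

Corollary 1 also holds for monotone subadditive objectives accessed by ordinary demand and value queries. The lower bound is a special case of Problem 2. For the upper bound, Theorem 5.1 of [2] gives a 2-approximation for subadditive maximization under a cardinality constraint, using polynomially many demand queries. Applying it within $A$ and reporting $z=2f(T)$ gives a $\tfrac12$-accurate answer to $\mathcal I(A,b)$.

The constant in Theorem 1 does not depend on $\varepsilon$. So on the $k\times k$ grid, a polylogarithmic ratio for Problem 1 with polynomially many queries requires $\varepsilon\le k^{-1/3+o(1)}$.

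### 5.2 Fixed lists of constraints

The main loop of ApproxMaxCrit optimizes over a fixed list of matroids whose independent sets are cheap to connect. The following limit on such lists involves no oracle.

**Corollary 3.** *Let $H$ be two-dimensional and let $q\ge N^2$. Let $\mathcal I_1,\dots,\mathcal I_q$ be $\kappa$-roundable families, each of whose members lies in a cluster of size at most $k$. There is a nonempty set $P$, contained in a cluster of size at most $k$, such that every member of every $\mathcal I_i$ contains only $O(|P|/\rho)$ blocks of $P$.*

*Proof.* If $\rho<C_0$, take $P$ to be a single block. Otherwise use the towns from Theorem 1. Since $g$ is monotone, it is $O(k/\rho)$ on every $\mathcal I_i$. Some query $(\mathcal I_i,0)$ reveals $J$ with probability at most $q2^{-t}<1/2$. So there is a typical $J$ that none of them reveals. Then $h_J=O(k/\rho)$ on every $\mathcal I_i$, while $|P_J|=\Omega(k)$. Take $P=P_J$, which lies in a cluster of size at most $k$ by condition (b). □

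### 5.3 Maps that do not fill their bounding box

The *comb* is the subgraph of the $k\times k$ grid induced by the bottom row and the odd-numbered columns. We call these columns its *teeth*.

**Theorem 3.** *On the comb, with $K=k$, $q\ge N^2$ and fixed $\varepsilon$, every randomized algorithm for Problem 1 or Problem 2 making at most $q$ queries has ratio $\Omega(\sqrt{k/\log q})$.*

*Proof.* We may assume that $s=\lfloor\sqrt{k/\log q}\rfloor$ exceeds a large constant. Let $n=\lfloor k/4\rfloor$, and give the bottom row height 0. In each of the first $n$ teeth, take the blocks at heights $s+1,\dots,2s$ as a town. Since $k\ge s^2$, we have $m=n/(6\kappa s)\ge8$.

A cluster that meets two or more towns contains the $s$ blocks directly below each of them. So condition (a) holds with $L=k/s$. Any collection of at most $2m$ towns can be joined along the bottom row into a cluster of size at most $2n+4ms\le3n\le k$, which gives (b). Finally, $ts\le3s\log q\le3k/s$. Lemma 3.5 gives ratio $\Omega(s)$. □

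The exponent $1/2$ is attained on every map by the method of [12]. Put $b=\lceil\sqrt k\rceil$, query $\mathcal I(B(v,b),b)$ for every $v$, and join each answer to $v$ by shortest paths. Each result has $O(k)$ blocks and can be cut into $O(1)$ feasible clusters. By Lemma 3.3, one of the queried families contains a set of value $\Omega(\mathrm{OPT}/\sqrt k)$.

The comb has square blocks and a square bounding box. Thus the aspect-ratio conditions in Theorem 3 of [4] do not by themselves support a black-box ratio of $O(k^{1/3})$. A condition such as (1) is also needed.

## 6 RELATED WORK

The closest work is by Cadena, Marathe and Vullikanti, who introduced criticality and the $O(k^{1/3})$ bound [4], and later gave the exponent $(d-1)/(2d-1)$ in terms of doubling dimension [5]. They build on Kuo et al. [12]. Theorem 2 refines their method. Our main contribution is the lower bound, which shows that the exponents of all three papers are optimal in our query models, for $d\ge2$.

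With exact values of a submodular function, much better ratios are known. Cervenjak et al. [6] obtain $O(r^\eta)$ for every fixed $\eta>0$, where $r$ is the radius of the optimum. The submodular orienteering algorithm of Belgi and Nutov [3], combined with Lemma 3.3, gives $O(\log k)$ in polynomial time. Theorem 1 shows that neither guarantee survives a fixed relative error, even with an optimizer for matroid constraints. The hardness results surveyed in [6] are a constant for the unweighted problem and nearly logarithmic for versions with costs, the latter through group Steiner tree [9]. We know of no earlier polynomial lower bound for connectivity when the unconnected problem is solved for free.

Planting a random valuable set beneath a public function is an established technique. Mirrokni et al. [13] use it against value queries. Horel and Singer [11] and Hassidim and Singer [10] prove polynomial lower bounds for inexact values under a cardinality constraint. In our model, one query solves such instances to within the oracle's accuracy. Badanidiyuru et al. [2] plant a set against demand queries and obtain a tight factor of 2 under a cardinality constraint. They ask what demand queries can achieve under other constraints, and Section 5.1 answers this for subadditive objectives under connectivity on two-dimensional maps.

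Lemma 3.4 combines two known ideas. One is that conditioning on an event of probability $2^{-t}$ can bias independent coordinates only to a limited extent. The other is the sample-and-discard rounding used in contention resolution [7].

## 7 CONCLUSIONS

For fixed accuracy, the optimal black-box ratio on every map of dimension $d\ge2$ is $\Theta(1+\rho k/K)$. On large planar grids with polynomially many queries, the bound of [4] can therefore be improved by a factor of order $(\log k)^{1/3}$ and no further. A smaller exponent requires something outside our models, such as precise values of a submodular objective, direct use of the contact network, or restrictions on its structure. Our hard networks need not be spatially local, so the small-world setting that [4] considers for ECrit is not covered. The optimal dependence on a vanishing error $\varepsilon$ also remains open.
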